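# Causal Models with Constraints over Arbitrary Signatures and Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Halpern, and Hitchcock axiomatized causal models with constraints, assuming finitely many variables with finitely many values each. We remove this assumption. A single axiom system, with modus ponens as its only rule, is sound and complete for every signature and every Boolean algebra of events containing the primitive events. Constraints such as $TOT=HDL+LDL$ can thus be stated in the language, and interventions may be infinite. We also axiomatize acyclic models with constraints, for the original language over every signature and for linear and polynomial events over the reals. Satisfiability is NP-complete for linear events and $\exists\mathbb R$-complete for polynomial events. By contrast, over standard causal models the linear language has no effective axiomatization.

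## 1 Introduction

Variables can be tied together without one causing another. Total cholesterol is the sum of its components, and the polar coordinates of a point are fixed by its Cartesian coordinates. To represent such ties, Beckers, Halpern, and Hitchcock [5] (BHH from now on) add to a causal model a set of allowed states, and add to the language an operation that *disconnects* variables from their equations. Their main theorem is a sound and complete axiomatization of the resulting logic.

That theorem covers only finite signatures, although the motivating examples concern temperatures, concentrations, and positions in the plane. Finiteness is essential to the proof. BHH eliminate disconnection by writing it as a conjunction over all values of the disconnected variables, and then read a model off the formulas that name individual states. With an infinite range, disconnection cannot be eliminated (Example 2), and a formula can require a solution without naming one.

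We reverse the reduction and define intervention from disconnection. This leads to the following results.

- One finitary system is sound and complete for all signatures, of any cardinality. It remains so when arbitrary sets of states are added as events and infinitely many variables may be set or disconnected at once (Theorem 2).
- At most one more axiom is needed for acyclic models, which BHH do not axiomatize. This holds for their language over every signature, and for many richer languages (Theorem 3).
- For real variables with linear or polynomial events, both systems are effective, and we determine the complexity of satisfiability (Theorem 4).
- Constraints are what make this possible. Over standard causal models, satisfiability for linear events is $\Sigma^1_1$-hard (Theorem 5).

Infinite signatures have been considered before, by Halpern and Peters [9] for generalized structural equations models and by Ibeling and Icard [10] for acyclic models without constraints. Neither language has disconnection. Section 7 gives a fuller comparison.

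Section 2 recalls the models, and Section 3 defines the languages. Sections 4 and 5 give the two axiomatizations. Section 6 treats decision problems, and Section 7 discusses related work.

## 2 Causal Models With Constraints

We use the definitions of [5], with no restriction on cardinalities, and we assume the axiom of choice.

A *signature* $\mathcal S=(\mathcal U,\mathcal V,\mathcal R)$ consists of a set $\mathcal U$ of exogenous variables, a nonempty set $\mathcal V$ of endogenous variables, and a nonempty range $\mathcal R(X)$ for each variable $X$. A *context* $u$ assigns values to $\mathcal U$, and a *state* $v$ assigns values to $\mathcal V$. We write $v[X]$ for the value of $X$ in $v$, and $D-X$ for $D-\{X\}$. Let $\mathcal V^+$ be the set of endogenous variables with at least two values.

A *causal model with constraints* is a triple $M=(\mathcal S,\mathcal F,\mathcal C)$. For some of the variables $X\in\mathcal V$, $\mathcal F$ provides an *equation*: a function $F_X$ from the values of all other variables to $\mathcal R(X)$. The component $\mathcal C$ is a set of context-state pairs. The class of these models is $\mathcal M_c^{\mathcal S}$.

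A model is *standard* if every endogenous variable has an equation and $\mathcal C$ contains every pair. It is *acyclic* if for each context $u$ there is a total order on $\mathcal V$ such that each $F_X(u,\cdot)$ depends only on the variables before $X$. All models that we construct ignore the context, so one could equally require a single order for all contexts.

Fix $M$ and $u$. A state $v$ is *allowed* if $(u,v)\in\mathcal C$. It *violates* $X$ if $X$ has an equation and $v[X]\ne F_X(u,v[\mathcal V-X])$. Let $\mathrm{Viol}(v)$ be the set of variables that $v$ violates.

In the language $\mathcal L^d(\mathcal S)$ of BHH, an *event* is a Boolean combination of *primitive events* $X=x$. A *formula* is a Boolean combination of expressions
$$[\mathit{disc}(D),\vec Y\leftarrow\vec y]\varphi,$$
where $D$ and $\vec Y$ are disjoint finite subsets of $\mathcal V$ and $\varphi$ is an event. Such an expression is true in $(M,u)$ if $\varphi$ holds in every allowed state $v$ with $v[\vec Y]=\vec y$ and $\mathrm{Viol}(v)\subseteq D\cup\vec Y$.

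We abbreviate $[\mathit{disc}(D)]\varphi$ to $\Box_D\varphi$, and $\neg\Box_D\neg\varphi$ to $\Diamond_D\varphi$. Thus $(M,u)\models\Diamond_D\varphi$ iff some allowed state $v$ satisfies $\varphi$ and has $\mathrm{Viol}(v)\subseteq D$. We call such a state a *witness*.

An *$X$-line* is the set of all states that agree with a given state on $\mathcal V-X$. Two distinct lines share at most one state. In a fixed context, an equation for $X$ amounts to a choice of one state on each $X$-line, namely the one that does not violate $X$.

## 3 Languages With Arbitrary Events

A *language* $\mathcal L$ over $\mathcal S$ is specified by three things:

- A set of *events*, each with a set $\|\varphi\|$ of states in which it holds. The events include $\mathit{true}$ and all primitive events, and are closed under the Boolean connectives, which have their usual meaning.
- A family $\mathcal I$ of subsets of $\mathcal V$ that contains the finite sets and is closed under subsets and finite unions.
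- A collection of *settings* $\vec Y\leftarrow\vec y$, including the empty one. For each of them, $\vec Y\in\mathcal I$ and $\vec Y=\vec y$ is an event.

Formulas are built and interpreted as in Section 2, using these events and settings and sets $D\in\mathcal I$.

One example is $\mathcal L^d(\mathcal S)$. Another is the *full language*, which has every set of states as an event and permits all disconnections and settings.

Call a signature *arithmetic* if $\mathcal V$ is finite and the range of each endogenous variable is $\mathbb R$ or a finite set of rationals. Over such a signature, the *linear* and *polynomial* languages take as events the Boolean combinations of linear and polynomial inequalities, respectively, and permit all settings. The *rational fragment* of a language consists of the formulas in which all numbers are rational.

**Example 1.** In the cholesterol example used by BHH, the linear formula $\Box_{\mathcal V}(TOT=HDL+LDL)$ says that every allowed state obeys the part-whole constraint. It implies
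$$[\mathit{disc}(HDL,LDL),\,TOT\leftarrow 200]\,(HDL\le 50\Rightarrow LDL\ge 150).$$
With real-valued variables, neither formula belongs to $\mathcal L^d(\mathcal S)$.

**Example 2.** Let $X$ be the only endogenous variable, with range $\mathbb N$ and equation $X=0$. Let $M_m$ allow just the states $0$ and $m$. For $m>0$, the formula $[\mathit{disc}(X)](X=0)$ is true in $M_0$ and false in $M_m$. Yet the two models agree on every disconnection-free formula of $\mathcal L^d(\mathcal S)$ that does not mention $m$. So no disconnection-free formula is equivalent to $[\mathit{disc}(X)](X=0)$.

For acyclic models we need a closure property. An event *depends only on* $P\subseteq\mathcal V$ if it has the same truth value in any two states that agree on $P$. A language is *closed* if, whenever $\varphi$ depends only on $P$ and $X\in P$, it contains

- an event $\exists X\varphi$ that holds exactly on the $X$-lines that meet $\|\varphi\|$, and
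- an *$X$-selector* for $\varphi$: an event that implies $\varphi$, depends only on $P$, and holds at exactly one state of each of these lines.

The four languages above are closed.

For $\mathcal L^d(\mathcal S)$, list the values of $X$ mentioned in $\varphi$, followed by one unmentioned value if there is one. Then $\exists X\varphi$ says that some listed value makes $\varphi$ true, and the selector says that $X$ is the first such value. For the full language, use the axiom of choice.

For the linear and polynomial languages, use quantifier elimination for divisible ordered abelian groups and for real closed fields [11]. An event meets each line in a finite union of points and intervals. As in [6], select its least element if there is one. Otherwise let $(a,b)$ be the interior of its leftmost component, and select $(a+b)/2$, $a+1$, $b-1$, or $0$, according to which endpoints are finite. This rule is first-order definable.

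## 4 A sound and complete axiomatization for arbitrary signatures

The system $AX^{+,d}$ of BHH is obtained from that of Halpern [8] by replacing the unique-outcomes axiom D9 with two weaker axioms, D9′ and D9″, and adding

**DSC.** $[\mathit{disc}(\vec X),\vec Y\leftarrow\vec y]\varphi\Leftrightarrow\bigwedge_{\vec x\in\mathcal R(\vec X)}[\vec X\leftarrow\vec x,\vec Y\leftarrow\vec y]\varphi$.

**Theorem 1** [5]. *If $\mathcal S$ is finite, then $AX^{+,d}$ is sound and complete for $\mathcal L^d(\mathcal S)$ with respect to $\mathcal M_c^{\mathcal S}$.*

We do not use this theorem. In the axioms below, $\mathit{eq}_X$ stands for any formula of the form $\Diamond_G\chi\wedge\neg\Diamond_{G-X}\chi$. Such a formula can be true only if some state violates $X$, and hence only if $X$ has an equation.

**A0.** Propositional tautologies.

**A1.** $[\mathit{disc}(D),\vec Y\leftarrow\vec y]\varphi\Leftrightarrow\Box_{D\cup\vec Y}(\vec Y=\vec y\Rightarrow\varphi)$. (intervention)

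**A2.** $(\Box_D\varphi\wedge\Box_D(\varphi\Rightarrow\psi))\Rightarrow\Box_D\psi$. (distribution)

**A3.** $\Box_D\varphi$, if $\varphi$ holds in every state. (generalization)

**A4.** $\Diamond_D\varphi\Rightarrow\Diamond_E\varphi$, if $D\cap\mathcal V^+\subseteq E$. (monotonicity)

**A5.** $(\Diamond_D\varphi\wedge\Diamond_E\varphi)\Rightarrow\Diamond_{D\cap E}\varphi$, if $\|\varphi\|$ is a single state. (reversibility)

**A6.** $(\mathit{eq}_X\wedge\Diamond_D\varphi\wedge\Diamond_E\psi)\Rightarrow\Diamond_{D\cap E}(\varphi\wedge\psi)$, if $X\notin D\cup E$ and $\|\varphi\vee\psi\|$ is contained in an $X$-line. (uniqueness)

**A7.** $\bigwedge_{x\in\mathcal R(X)}\Diamond_{D_x}(\varphi\wedge X=x)\Rightarrow\bigvee_{x\in\mathcal R(X)}\Diamond_{D_x-X}(\varphi\wedge X=x)$, if $\mathcal R(X)$ is finite and $\|\varphi\|$ is an $X$-line. (existence)

Let $AX_c$ consist of A0–A7 and modus ponens. Axiom A5 is a form of the reversibility axiom of [7, 8], and A6 and A7 generalize D9′ and D9″. For finite ranges, DSC follows from A0–A3.

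The side conditions concern events alone, and not causal models. In $\mathcal L^d(\mathcal S)$ they can be made syntactic. For instance, A3 is needed only for tautologies, for $X=x\Rightarrow X\ne x'$ with $x\neq x'$, and for $\bigvee_{x\in\mathcal R(X)}X=x$ with $\mathcal R(X)$ finite.

**Theorem 2.** *For every signature $\mathcal S$ and every language $\mathcal L$ over $\mathcal S$, $AX_c$ is sound and complete for $\mathcal L$ with respect to $\mathcal M_c^{\mathcal S}$.*

We prepare the proof with three lemmas. By the usual modal reasoning, A0, A2, and A3 prove the following:

- $\neg\Diamond_D\mathit{false}$ and $\Box_D\varphi\Leftrightarrow\neg\Diamond_D\neg\varphi$;
- $\Diamond_D(\varphi\vee\psi)\Leftrightarrow(\Diamond_D\varphi\vee\Diamond_D\psi)$;
- $\Diamond_D\varphi\Rightarrow\Diamond_D\psi$, whenever $\|\varphi\|\subseteq\|\psi\|$.

We may therefore identify events that hold in the same states, so that the events form a Boolean algebra of sets.

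A *type* is an ultrafilter of this algebra. A type $p$ *lies in* a set $T$ of states if $\|\varphi\|\subseteq T$ for some $\varphi\in p$. It is a *point type* if it lies in a singleton. It is a *line type* if it lies in a line and is not a point type.

**Lemma 1.** *(a) A type that lies in a finite set is a point type. (b) A type that lies in a finite union of lines lies in one of them.*

*Proof.* For (a), any two states are separated by a primitive event, and a type contains that event or its negation.

For (b), take a minimal subfamily of the lines in whose union $p$ lies. Suppose it contains an $X$-line $\ell$ and a different $Y$-line $\ell'$. We find a primitive event $\varepsilon$ that is true throughout $\ell$ and false throughout $\ell'-\ell$. If some $Z\notin\{X,Y\}$ has different values on the two lines, let $\varepsilon$ state its value on $\ell$. Otherwise $X\ne Y$ and the lines meet in a state $v$; let $\varepsilon$ be $Y=v[Y]$. If $\varepsilon\in p$ we can drop $\ell'$, and if $\neg\varepsilon\in p$ we can drop $\ell$. Either case contradicts minimality. ∎

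In particular, a line type lies in exactly one line, and that line is infinite.

Now let $\theta$ be a consistent formula. By A1, we may assume that it is a Boolean combination of formulas $\Diamond_D\varphi$, which we call its *atoms*. By Zorn's lemma, $\theta$ belongs to a maximal consistent set $\Gamma$. A *candidate* is a pair $(p,D)$, with $p$ a type and $D\in\mathcal I$, such that $\Diamond_D\varphi\in\Gamma$ for all $\varphi\in p$.

**Lemma 2.**

*(a) If $\Diamond_D\varphi\in\Gamma$, then there is a candidate $(p,D)$ with $\varphi\in p$.*

*(b) If $(p,D)$ is a candidate and $(p,D-X)$ is not, then $\Gamma$ contains a formula $\mathit{eq}_X$.*

*(c) If $(p,D)$ is a candidate, $\psi\in p$, and $\Diamond_E\psi\notin\Gamma$, then $D-E$ meets $\mathcal V^+$.*

*Proof.* For (a), the events $\psi$ with $\Diamond_D\psi\notin\Gamma$ form an ideal that omits $\varphi$. Take an ultrafilter that contains $\varphi$ and is disjoint from this ideal. For (b), take $\chi\in p$ with $\Diamond_{D-X}\chi\notin\Gamma$; then $\Diamond_D\chi\wedge\neg\Diamond_{D-X}\chi\in\Gamma$. Part (c) follows from A4. ∎

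A *cover* is a list of candidates $(p_1,D_1),\dots,(p_k,D_k)$ such that, for each atom $\Diamond_D\varphi$ in $\Gamma$, some $j$ has $\varphi\in p_j$ and $D_j\subseteq D$. Covers exist by Lemma 2(a).

Given a cover, let $\alpha_j\in p_j$ be the conjunction, over the atoms $\Diamond_D\varphi$, of whichever of $\varphi$ and $\neg\varphi$ is in $p_j$. Call a set $Q$ of variables *sufficient* if it meets $D_j-E$ whenever $\Diamond_E\psi$ is an atom outside $\Gamma$ and $\psi\in p_j$.

**Lemma 3.** *Let $Q$ be sufficient. Suppose that the allowed states of $(M,u)$ are exactly $v_1,\dots,v_k$, where $v_j$ satisfies $\alpha_j$ and $\mathrm{Viol}(v_j)=D_j\cap Q$. Then $(M,u)\models\theta$.*

*Proof.* Each atom in $\Gamma$ has a witness, by the definition of a cover. Suppose that $\Diamond_E\psi$ is an atom outside $\Gamma$ and $v_j$ satisfies $\psi$. Then $\psi\in p_j$, so $D_j\cap Q\not\subseteq E$, and $v_j$ is not a witness. Thus an atom is true iff it is in $\Gamma$, and $\theta$ is true. ∎

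*Proof of Theorem 2.* For completeness, we construct a model of $\theta$ in three steps.

*Step 1: choosing the cover.* Let $\Pi$ be the finite set of types used in some cover. Let $W$ consist of the variables $X$ such that a line type in $\Pi$ lies in an $X$-line, or two distinct point types in $\Pi$ lie in a common $X$-line. Then $W$ is finite. Among the covers that use only types in $\Pi$, take one that minimizes $k+\sum_j|D_j\cap W|$. Minimality gives:

(i) If $X\in D_j\cap W$, then $(p_j,D_j-X)$ is not a candidate.

(ii) If $i\ne j$ and $p_i=p_j$, then $(p_i,D_i\cap D_j)$ is not a candidate.

By A5 and (ii), no point type occurs twice in the cover. We also have:

(iii) If $X\in W\cap\bigcup_hD_h$ and $\ell$ is an $X$-line, then there is at most one $j$ such that $p_j$ lies in $\ell$ and $X\notin D_j$.

To prove (iii), note that $\Gamma$ contains a formula $\mathit{eq}_X$, by (i) and Lemma 2(b). Suppose that $i\ne j$ are two such indices. Any $\varphi\in p_i$ and $\psi\in p_j$ can be strengthened, within their types, to events contained in $\ell$. So A6 gives $\Diamond_{D_i\cap D_j}(\varphi\wedge\psi)\in\Gamma$ for all $\varphi\in p_i$ and $\psi\in p_j$. Hence no event of $p_i$ contradicts an event of $p_j$, so $p_i=p_j$. Moreover, $(p_i,D_i\cap D_j)$ is a candidate, contrary to (ii).

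By Lemma 2(c), we can fix a finite sufficient set $Q\subseteq\mathcal V^+\cap\bigcup_jD_j$.

*Step 2: choosing the states.* We choose distinct states $v_j\in\|\alpha_j\|$ with the following property.

(∗) If $i\ne j$, $X\in Q$, and an $X$-line $\ell$ contains $v_i$ and $v_j$, then both $p_i$ and $p_j$ lie in $\ell$.

First, for each point type $p_j$, let $v_j$ be its state. These states are distinct, and (∗) holds for them.

Next take the line types one at a time. Suppose that $p_j$ lies in the $Y$-line $\ell_j$. By Lemma 1(a), $\|\alpha_j\|\cap\ell_j$ is infinite. Choose $v_j$ in this set so that $v_j[Y]\ne v_i[Y]$ for every state $v_i$ already chosen, and so that $v_j$ avoids every line $\ell_h\ne\ell_j$ belonging to a line type of the cover. These requirements exclude only finitely many states of $\ell_j$.

If an earlier $v_i$ shares a line with $v_j$, that line is $\ell_j$, since the two states differ at $Y$. If $p_i$ is a point type, it then lies in $\ell_j$. If $p_i$ is a line type, then $\ell_i=\ell_j$ by the choice of $v_i$. So (∗) is preserved.

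Finally take the remaining types one at a time. By Lemma 1(b), $\|\alpha_j\|$ is not covered by finitely many lines. So we can choose $v_j\in\|\alpha_j\|$ different from all earlier states and outside the finitely many $X$-lines, $X\in Q$, that pass through them. Again (∗) is preserved.

*Step 3: choosing the equations.* In every context, allow exactly $v_1,\dots,v_k$. Variables outside $Q$ get no equation. For each $X\in Q$ and each $X$-line $\ell$, let $J=\{j:v_j\in\ell\}$. We need a state $s\in\ell$ such that
$$v_j=s\quad\text{iff}\quad X\notin D_j,\qquad\text{for all } j\in J.$$

If $|J|\le1$, such a state exists because $\ell$ has at least two states. Suppose that $|J|\ge2$. By (∗), all the types $p_j$ with $j\in J$ lie in $\ell$. They include a line type or two distinct point types, so $X\in W$. By (iii), at most one $j\in J$ has $X\notin D_j$. If there is one, take $s=v_j$.

If there is none, any state of $\ell-\{v_j:j\in J\}$ will do. Suppose that this set is empty. Then $\ell$ is finite, so each $p_j$ with $j\in J$ is the point type of $v_j$. Thus each $\{v_j\}$ is an event, and so is their union $\ell$. By A7, $(p_j,D_j-X)$ is a candidate for some $j\in J$, contrary to (i).

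Let $F_X$ choose $s$ on $\ell$. Then $\mathrm{Viol}(v_j)=D_j\cap Q$ for all $j$, and Lemma 3 shows that $\theta$ is satisfiable.

It remains to prove soundness. Axioms A0–A3 and modus ponens are immediate from the semantics. Axiom A4 holds because a variable with only one value is never violated. In A5, the two witnesses are the same state, so its violations lie in $D\cap E$.

In A6, the antecedent implies that $X$ has an equation. The two witnesses lie on one $X$-line and neither violates $X$, so they coincide.

In A7, the witnesses exhaust an $X$-line. At least one of them does not violate $X$, whether or not $X$ has an equation, and it witnesses the corresponding disjunct. ∎

## 5 A sound and complete axiomatization for acyclic models

In an acyclic model, two witnesses can be forced to agree on values that the formula never names. They may obey the same equation at one variable, the same relation such as $TOT=HDL+LDL$ at the next, and so on. Our axiom records the consequences of such agreement.

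Suppose that $\mathcal V^+$ is finite. Consider an order $X_1\prec\dots\prec X_n$ of $\mathcal V^+$, and let $P_i=\{X_1,\dots,X_i\}$ for $0\le i\le n$. An event *pins* $X_i$ if any two states that satisfy it and agree on $P_{i-1}$ also agree on $X_i$.

Finitely many formulas $\Diamond_{D_t}\varphi_t$ are *aligned on $P_i$ by* $H\subseteq P_i$ if $H$ is disjoint from every $D_t$ and $\bigvee_t\varphi_t$ pins every variable in $P_i-H$. Let $\mathit{eq}_H$ stand for any conjunction of formulas $\mathit{eq}_Y$, one for each $Y\in H$. Consider two schemas.

**B1($\prec$).** $(\mathit{eq}_H\wedge\Diamond_D(\varphi\wedge\beta)\wedge\Diamond_E\psi)\Rightarrow\Diamond_{E-(P_i-D)}(\psi\wedge\beta)$, if $\Diamond_D\varphi$ and $\Diamond_E\psi$ are aligned on $P_i$ by $H$, and $\beta$ depends only on $P_i$.

**B2($\prec$).** $\big(\mathit{eq}_H\wedge\bigwedge_{x\in\mathcal R(X_i)}\Diamond_{D_x}(\varphi_x\wedge X_i=x)\big)\Rightarrow\bigvee_{x\in\mathcal R(X_i)}\Diamond_{D_x-X_i}(\varphi_x\wedge X_i=x)$, if $\mathcal R(X_i)$ is finite and the formulas $\Diamond_{D_x}\varphi_x$ are aligned on $P_{i-1}$ by $H$.

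Since the causal order is unknown, the axiom is a disjunction over the orders of $\mathcal V^+$.

**ACY.** $\bigvee_\prec\sigma_\prec$, where each $\sigma_\prec$ is any instance of B1($\prec$) or B2($\prec$).

For example, take $i=n$, $H=\mathcal V^+$, $D=E=\emptyset$, $\varphi=\mathit{true}$, and $\psi=\neg\beta$ in B1, for every order. Then ACY yields $(\mathit{eq}_{\mathcal V^+}\wedge\Diamond_\emptyset\beta)\Rightarrow\Box_\emptyset\beta$. This reflects the fact that an acyclic model with all its equations has at most one solution.

**Theorem 3.** *Let $\mathcal L$ be a language over $\mathcal S$.*

*(a) If $\mathcal V^+$ is finite and $\mathcal L$ is closed, then $AX_c+\mathrm{ACY}$ is sound and complete for $\mathcal L$ with respect to the acyclic models in $\mathcal M_c^{\mathcal S}$.*

*(b) If $\mathcal V^+$ is infinite and each event depends only on finitely many variables, then $AX_c$ itself is sound and complete for $\mathcal L$ with respect to these models.*

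Together, the two parts cover $\mathcal L^d(\mathcal S)$ for every signature $\mathcal S$.

*Proof.* We begin with completeness in (a). Take $\theta$ and $\Gamma$ as in Section 4, now consistent with ACY as well. There is an order $\prec$ such that $\Gamma$ contains every instance of B1($\prec$) and B2($\prec$). Otherwise, choosing a missing instance for each order would give an instance of ACY outside $\Gamma$. Fix such an order.

Choose a cover in which each $D_j$ is a subset of $\mathcal V^+$ and is inclusion-minimal such that $(p_j,D_j)$ is a candidate. This is possible by A4. Let $Q=\bigcup_jD_j$. By Lemma 2, $Q$ is sufficient, and $\Gamma$ contains a formula $\mathit{eq}_Y$ for each $Y\in Q$. Strengthen $\alpha_j$ within $p_j$ so that it specifies the value of every variable in $\mathcal V^+$ with finite range.

Let $p_j^i$ be the set of events in $p_j$ that depend only on $P_i$. Say that $X_i$ is *fixed for $j$* if $X_i\in Q-D_j$ or some event in $p_j^i$ pins $X_i$. Write $j\sim_ih$ if either $j=h$, or
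$$p_j^i=p_h^i,\qquad D_j\cap P_i=D_h\cap P_i,\qquad\text{and } X_1,\dots,X_i\text{ are fixed for }j.$$
Given the first two conditions, the third holds for $j$ iff it holds for $h$. So $\sim_i$ is an equivalence relation. It refines $\sim_{i-1}$, and $\sim_0$ relates all indices.

Suppose that a $\sim_{i-1}$-class has at least two members, and let $j$ be one of them. Put $H=(Q\cap P_{i-1})-D_j$. By conjoining pinning events, we obtain an event $\rho\in p_j^{i-1}$ that pins every variable in $P_{i-1}-H$. The same $H$ and $\rho$ serve for every member of the class. Formulas $\Diamond_{D_h}\varphi$, with $h$ in the class and $\varphi$ implying $\rho$, are then aligned on $P_{i-1}$ by $H$.

*Claim 1. Suppose that $j\ne h$ and $j\sim_{i-1}h$. If $X_i\in Q-(D_j\cup D_h)$, or if some event in $p_j^i\cap p_h^i$ pins $X_i$, then $j\sim_ih$.*

Take $H$ and $\rho$ as above. In the first case add $X_i$ to $H$, and in the second conjoin the pinning event to $\rho$. For every $\psi\in p_h$, the formulas $\Diamond_{D_j}\rho$ and $\Diamond_{D_h}(\psi\wedge\rho)$ are now aligned on $P_i$ by $H$. For every $\beta\in p_j^i$, B1 therefore gives
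$$\Diamond_{D_h-(P_i-D_j)}(\psi\wedge\rho\wedge\beta)\in\Gamma.$$
Since $\psi\in p_h$ was arbitrary, $\beta\in p_h$, and $(p_h,D_h-(P_i-D_j))$ is a candidate. Thus $p_j^i\subseteq p_h^i$, and $D_h\cap P_i\subseteq D_j$ by minimality. Exchanging $j$ and $h$ gives $p_j^i=p_h^i$ and $D_j\cap P_i=D_h\cap P_i$. As $X_i$ is fixed for $j$, the claim follows.

*Claim 2. Suppose that $J$ is a $\sim_{i-1}$-class, $\mathcal R(X_i)$ is finite, and $X_i\in D_j$ for all $j\in J$. Then some event $X_i=x$ belongs to no $p_j$ with $j\in J$.*

Otherwise choose, for each $x$, an index $j_x\in J$ with $(X_i=x)\in p_{j_x}$. Since $X_i\in\mathcal V^+$, the class has at least two members, so $H$ and $\rho$ are available. By minimality, there are events $\varphi_x\in p_{j_x}$ that imply $\rho$ and satisfy $\Diamond_{D_{j_x}-X_i}\varphi_x\notin\Gamma$. This contradicts B2.

*Claim 3. There are states $v_j\in\|\alpha_j\|$ such that, for all $i$, $j$, and $h$, the states $v_j$ and $v_h$ agree on $P_i$ iff $j\sim_ih$.*

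We prove the following by downward induction on $i$. For each $\sim_i$-class $J$ there is an event $\beta_J$, belonging to the common set $p_j^i$ for $j\in J$, with this property: for every state $a\in\|\beta_J\|$ there are states $v_j\in\|\alpha_j\|$, $j\in J$, that agree with $a$ on $P_i$ and satisfy the claim among themselves. The case $i=0$ is the claim.

For $i=n$, all members of $J$ have the same type. Take $\beta_J=\bigwedge_{j\in J}\alpha_j$ and $v_j=a$.

Now let the $\sim_{i-1}$-class $J$ split into the $\sim_i$-classes $J_1,\dots,J_r$. Write $q_s$ for $p_j^i$, where $j\in J_s$, and $\beta_s$ for $\beta_{J_s}$. Strengthening $\beta_s$ within $q_s$ preserves its property. So we may assume that $\beta_s=\beta_t$ when $q_s=q_t$, and that $\beta_s$ and $\beta_t$ are disjoint otherwise.

If $q_s$ occurs only once among $q_1,\dots,q_r$, let $\beta'_s=\beta_s$. If it occurs more than once, then by Claim 1 no event in $q_s$ pins $X_i$. An $X_i$-selector that depends only on $P_i$ does pin $X_i$, so removing it from an event in $q_s$ leaves an event in $q_s$. Starting from $\beta_s$, remove such a selector for the remaining event $r$ times in succession. The result is an event $\beta'_s\in q_s$ such that every $X_i$-line meeting $\|\beta'_s\|$ contains at least $r$ states of $\|\beta_s\|$.

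Let $\beta_J=\bigwedge_s\exists X_i\,\beta'_s$. Each conjunct depends only on $P_{i-1}$ and belongs to $p_j^{i-1}$ for some, hence all, $j\in J$. If $a$ satisfies $\beta_J$, we can choose pairwise distinct states $a_s\in\|\beta_s\|$ on the $X_i$-line through $a$. Apply the induction hypothesis to each $J_s$ and $a_s$. States from different subclasses then agree on $P_{i-1}$ and differ at $X_i$. This proves Claim 3.

We now define the model. Allow exactly the states $v_j$, and give equations only to the variables in $Q$. For $X_i\in Q$ and an assignment $b$ to $P_{i-1}$, let $J$ be the set of $j$ such that $v_j$ extends $b$. By Claim 3, $J$ is empty or a $\sim_{i-1}$-class. There are two cases.

- If some $j\in J$ has $X_i\notin D_j$, let $F_{X_i}(b)=v_j[X_i]$. For $h\in J$, we have $v_h[X_i]=v_j[X_i]$ iff $h\sim_ij$. By Claim 1 and the definition of $\sim_i$, this holds iff $X_i\notin D_h$.
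- Otherwise, let $F_{X_i}(b)$ differ from $v_j[X_i]$ for all $j\in J$. This is clearly possible if $J$ is empty or the range is infinite. In the remaining case it is possible by Claim 2 and the choice of $\alpha_j$.

The model is acyclic, and $\mathrm{Viol}(v_j)=D_j$ for all $j$. By Lemma 3, it satisfies $\theta$.

For soundness in (a), fix an acyclic model and a context, and restrict the causal order to an order $\prec$ of $\mathcal V^+$. We show that every instance of B1($\prec$) and B2($\prec$) is true. If $\mathit{eq}_H$ holds, then witnesses of formulas aligned on $P_i$ by $H$ agree on $P_i$. This follows by induction along $\prec$: at a variable in $H$ they obey the same equation with the same arguments, and every other variable in $P_i$ is pinned.

In B1, the witness of $\Diamond_E\psi$ therefore satisfies $\beta$. It also violates the same variables in $P_i$ as the other witness, and so none in $P_i-D$. In B2, the function $F_{X_i}$, if defined, has the same value $x$ at all the witnesses, and the witness for $x$ does not violate $X_i$. If $F_{X_i}$ is undefined, no witness violates $X_i$.

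For (b), soundness follows from Theorem 2. For completeness, take the cover, the finite set $Q$, and the states $v_1,\dots,v_k$ from the proof of that theorem. The events $\alpha_j$ depend only on some finite set $P$. Choose a set $\vec Z$ of $k$ variables in $\mathcal V^+-(P\cup Q)$, and change the states $v_j$ on $\vec Z$ so that their restrictions to $\vec Z$ are distinct. Allow exactly these states.

For $X\in Q$, let $F_X$ be a function of $\vec Z$ alone whose value at $v_j[\vec Z]$ equals $v_j[X]$ iff $X\notin D_j$. Give no other variable an equation. This model is acyclic, and it satisfies $\theta$ by Lemma 3. ∎

## 6 Deciding satisfiability

In this section, signatures are arithmetic. Up to renaming of values, this includes all finite signatures. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the real field.

**Theorem 4.** *The following hold both for $\mathcal M_c^{\mathcal S}$ and for its acyclic models.*

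*(a) With the signature as part of the input, satisfiability is NP-complete for the rational fragments of $\mathcal L^d(\mathcal S)$ and of the linear language. It is $\exists\mathbb R$-complete for the rational fragment of the polynomial language.*

*(b) For the rational fragments of the linear and polynomial languages, the axioms of $AX_c$ (respectively, $AX_c+\mathrm{ACY}$) that lie in the fragment form a decidable set, and are sound and complete for the fragment.*

*Proof.* For (a), use A1 to rewrite the input as a Boolean combination $\theta$ of $k$ atoms. In a model of $\theta$, keep one witness for each true atom and disallow all other states. No atom changes its truth value, so $k$ allowed states suffice.

Guess $m\le k$, sets $D_1,\dots,D_m\subseteq\mathcal V$, and, in the acyclic case, an order. Let $Q=\bigcup_jD_j$. Then $\theta$ is satisfiable iff, for some guess, there are states $v_1,\dots,v_m$ and values $f_{j,X}\in\mathcal R(X)$, for $X\in Q$, such that:

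1. $\theta$ is true when each atom $\Diamond_D\varphi$ is replaced by $\bigvee_{j:D_j\subseteq D}\varphi(v_j)$;
2. $f_{j,X}\ne v_j[X]$ iff $X\in D_j$;
3. $f_{j,X}=f_{h,X}$ whenever $v_j$ and $v_h$ agree on all variables other than $X$ (in the acyclic case, on all variables before $X$).

Indeed, given a model, take $D_j=\mathrm{Viol}(v_j)$ and let $f_{j,X}$ be the value of $F_X$ at $v_j$. Conversely, condition 3 lets us extend the values $f_{j,X}$ to equations for the variables in $Q$. Allowing just the states $v_j$ then gives a model of $\theta$, by conditions 1 and 2.

These conditions form an existential sentence of polynomial size. In the linear case, guess the truth values of its inequalities and use linear programming. In the polynomial case, represent the guessed bits by further unknowns in $\{0,1\}$, which gives a single existential sentence.

For hardness, $\Diamond_\emptyset\varphi$ is satisfiable iff $\|\varphi\|\ne\emptyset$, as a model with no equations shows. This encodes propositional satisfiability in $\mathcal L^d(\mathcal S)$, and the existential theory of the reals in the polynomial language.

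For (b), obtain $\mathcal S'$ from $\mathcal S$ by replacing $\mathbb R$ with $\mathbb Q$ in the linear case, and with the real algebraic numbers in the polynomial case. Over $\mathcal S'$, every primitive event can be expressed with rational coefficients. So the rational fragment is a language over $\mathcal S'$, and it is closed by the argument of Section 3.

By quantifier elimination, the replacement preserves first-order sentences with rational coefficients, and these sentences are decidable. All side conditions of the axioms are such sentences, as is the satisfiability criterion above. Hence $\mathcal S$ and $\mathcal S'$ have the same decidable set of axioms and the same valid formulas. Now apply Theorems 2 and 3 to $\mathcal S'$. ∎

One might expect standard models to be easier to reason about. The opposite is true.

**Theorem 5.** *There is an arithmetic signature for which satisfiability in standard causal models of formulas in the rational fragment of the linear language is $\Sigma^1_1$-hard. Hence the formulas valid in these models have no recursively enumerable axiomatization.*

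*Proof.* By Kleene's normal form [14], there is a decidable relation $\Psi$ such that
$$\{e:\exists f\in\mathbb N^{\mathbb N}\ \forall m\ \Psi(e,f(0),\dots,f(m))\}$$
is $\Sigma^1_1$-complete. Counter machines can decide every decidable relation [12]. So there is a counter machine that, on input $e$, guesses $f(0),f(1),\dots$ in turn and halts as soon as $\Psi$ fails. It has an infinite run iff $e$ is in this set.

We may assume that at most one transition is enabled in each configuration, and that one is enabled initially. We may also assume that each transition goes from a control state $q$ to a control state $q'\ne q$, and changes one counter from $r$ to $r'$ according to one of the rules
$$r'=r+1;\qquad r\ge1\wedge r'=r-1;\qquad r=0\wedge r'=1;\qquad r=0\wedge r'>0.$$
The third rule, followed by a decrement, is a zero test. The fourth is a guess. Counters hold real numbers, but after a guess the machine transfers the guessed number to another counter, one unit at a time, until a zero test succeeds. A non-integer guess therefore ends the run. Under each rule, $r'\ne r$ and $r'$ determines $r$.

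The signature has a real variable $K$ for the control state, a variable $T_t$ for each transition $t$, and variables $Z_c,Z'_c$ for each counter $c$. A configuration is coded by the state in which $K$ is the number of the control state, all $T_t$ are $0$, and $Z_c=Z'_c$ is the value of $c$. An execution of $t$ on counter $c$ is divided into five *moves*, each changing one variable:
$$T_t:=1,\qquad Z_c:=r',\qquad K:=q',\qquad Z'_c:=r',\qquad T_t:=0.$$

Let $S_X$ be the set of states from which some move changes $X$. These sets are pairwise disjoint. If all $T_t$ are $0$, the configuration determines the transition. If $T_t=1$, the stage is determined by $K$ and by whether $Z_c=Z'_c$.

Moreover, each $X$-line contains at most one state of $S_X$. Before a move that changes $T_t$, its value is determined by $K$. Before a move that changes $Z_c$, it equals $Z'_c$. Before a move that changes $K$, its value is determined by the transition $t$ with $T_t=1$. Before a move that changes $Z'_c$, its value is determined by that transition and $Z_c$.

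Let $N_X$ be the set of states in $\bigcup_YS_Y$ that result from a move changing $X$. By the preceding paragraph, $N_X\cap S_X=\emptyset$. All these sets are rational linear events. Let $v_e$ code the initial configuration on input $e$, and say $v_e\in S_{X_0}$. Let $\theta_e$ be the conjunction of

1. $\Box_{\mathcal V-X}\big((\exists X\,S_X)\Rightarrow(S_X\vee N_X)\big)$, for all $X$;
2. $\Box_{\mathcal V-\{X,Y\}}\neg(N_X\wedge S_Y)$, for all $X\ne Y$;
3. $\Box_{\mathcal V-X_0}\neg(\mathcal V=v_e)$.

It suffices to show that $\theta_e$ has a standard model iff an infinite sequence of moves starts at $v_e$.

Suppose that $\theta_e$ holds in a standard model. Call a state $v\in S_X$ *displaced* if it violates $X$. By 3, $v_e$ is displaced. Let $v\in S_X$ be displaced, and let $w\ne v$ be the state that $F_X$ chooses on its $X$-line. By 1, $w\in N_X$. So there is a move from $v$ to $w$, and $w\in S_Y$ for some $Y\ne X$. By 2, $w$ is displaced. Repeating this gives an infinite sequence of moves.

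Conversely, let $G$ be the set of states at which an infinite sequence of moves starts, and suppose that $v_e\in G$. On the $X$-line through $v\in S_X$, let $F_X$ choose a successor of $v$ in $G$ if $v\in G$, and $v$ itself otherwise. On all other lines, choose arbitrarily. Then 1 and 3 hold.

For 2, suppose that $w\in N_X\cap S_Y$ does not violate $X$. Then $w$ was chosen as a successor, so $w\in G$. Hence $F_Y$ chooses a state other than $w$ on its $Y$-line, and $w$ violates $Y$. ∎

## 7 Discussion and Related Work

The closest work is that of BHH [5], to whom the models and the disconnection operator are due. Theorem 2 axiomatizes their logic when $\mathcal S$ is finite and $\mathcal L=\mathcal L^d(\mathcal S)$, and it needs neither restriction.

Halpern and Peters [9] treat infinite signatures using a countable language and an additional inference rule. Their models assign outcomes to interventions directly and have no equations to disconnect. BHH compare the two kinds of model by means of DSC, and Example 2 shows that this translation does not extend to infinite ranges. Ibeling and Icard [10] give axiomatizations and an NP-completeness result for acyclic models with infinitely many variables. Barbero [3] and Beckers [4] axiomatize models with multi-valued equations. None of these logics has disconnection or arithmetic events.

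Several ingredients of our proofs are classical. Axiom A1 expresses the view of intervention as striking out an equation and fixing a value, which goes back to Strotz and Wold [15]. The sets $\mathrm{Viol}(v)$ resemble the diagnoses of Reiter [13]. Types and definable selectors come from model theory [6, 11]. Condition 3 in the proof of Theorem 4 is Ackermann's reduction [1]. The chain of displacements in Theorem 5 resembles the coding of trees by infinite matchings in [2].

We close with two limits on further strengthening. First, our theorems concern single formulas, and for a finitary system this is unavoidable. If $\mathcal R(X)$ is infinite, then the set consisting of $\Diamond_\emptyset\mathit{true}$ and all the formulas $\Box_\emptyset(X\ne x)$ is unsatisfiable, although each of its finite subsets is satisfiable.

Second, the formula $\Box_{\mathcal V}\kappa$ says that all allowed states satisfy $\kappa$, so our results cover reasoning from a known constraint. It does not say that all states satisfying $\kappa$ are allowed. The proof of Theorem 5 uses only that every state is allowed, since a displaced state already certifies the equation it needs. So this converse assumption can rule out an effective axiomatization even when $\kappa$ is $\mathit{true}$.

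## References

[1] W. Ackermann. *Solvable Cases of the Decision Problem*. North-Holland, 1954.

[2] R. Aharoni, M. Magidor, and R. A. Shore. On the strength of König's duality theorem for infinite bipartite graphs. *Journal of Combinatorial Theory, Series B* 54, 1992.

[3] F. Barbero. Axiomatizations of causal reasoning under indeterministic causal laws. arXiv:2312.07223.

[4] S. Beckers. Nondeterministic causal models. In *Proc. Fourth Conference on Causal Learning and Reasoning*, PMLR 275:1532–1554, 2025.

[5] S. Beckers, J. Y. Halpern, and C. Hitchcock. Causal models with constraints. In *Proc. Second Conference on Causal Learning and Reasoning*, PMLR 213:866–879, 2023.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] D. Galles and J. Pearl. An axiomatic characterization of causal counterfactuals. *Foundations of Science* 3, 1998.

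[8] J. Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research* 12, 2000.

[9] J. Y. Halpern and S. Peters. Reasoning about causal models with infinitely many variables. In *Proc. AAAI*, 2022.

[10] D. Ibeling and T. Icard. On open-universe causal reasoning. In *Proc. UAI*, 2019.

[11] D. Marker. *Model Theory: An Introduction*. Springer, 2002.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] R. Reiter. A theory of diagnosis from first principles. *Artificial Intelligence* 32, 1987.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[15] R. H. Strotz and H. O. A. Wold. Recursive vs. nonrecursive systems: an attempt at synthesis. *Econometrica* 28, 1960.
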